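# Aggregate Data Determine Every Discrete Distribution, but No Continuous Density, of Diffusivity and Evaporation in a Parabolic Model for the Transdermal Transport of Alcohol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the mean output of a one-dimensional parabolic system determines the distribution of its random parameters. The consistency of Prohorov metric-based least squares estimation rests on this hypothesis. In the standard model for transdermal alcohol transport, we take the input gain to be known and let the diffusivity and the evaporation coefficient be random in a compact rectangle of positive values. We prove that every nonempty open set of parameters carries an infinite-dimensional space of smooth signed densities whose mean output vanishes for all inputs and all times. Hence no distribution with a continuous density is identifiable. In contrast, every discrete distribution is identifiable among all distributions. The impulse response satisfies no differential or difference-differential equation in the parameters, so this failure is not of the kind familiar from mixture models. We derive it from a Fredholm theorem in a space of entire Mellin transforms. If the density is bounded below near a suitably long segment, even the mean diffusivity is not identifiable. Non-identifiability also holds for a heterogeneous layer with a random loss rate, when the density is bounded below near a connected set on which the diffusivity varies by a factor of at least nine.

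**Keywords:** Identifiability · Aggregate data · Prohorov metric · Random parabolic systems · Mellin transform · Transdermal alcohol concentration

## 1 Introduction

A transdermal alcohol biosensor measures ethanol that has diffused from the blood to the surface of the skin. Converting its signal into blood or breath alcohol concentration requires a model of the skin, and skin differs from one wearer to the next. A population model treats the physical parameters as random and estimates their distribution, which is then used to attach error bands to the converted signal.

The usual model is

$$
\begin{aligned}
&x_t=q_1x_{\eta\eta},\qquad 0<\eta<1,\quad t>0,\\
&q_1x_\eta(t,0)=q_3\,x(t,0),\qquad q_1x_\eta(t,1)=q_2\,u(t),\\
&x(0,\eta)=0,\qquad y(t)=x(t,0).
\end{aligned}\tag{1}
$$

The input $u$ is the blood alcohol concentration and the output $y$ is the sensor reading. The positive parameters $q_1,q_2,q_3$ are the diffusivity, the input gain and the evaporation coefficient.

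Banks and his coauthors [2, 3] developed the Prohorov metric framework for estimating a parameter distribution from aggregate data, that is, from noisy observations of the mean output. Asserian, Luczak and Rosen [1] extended it to sampled abstract parabolic systems and applied it to (1) with $q_3=1$. Their consistency theorem assumes that the mean output singles out the true distribution (Assumption A5 of [1]). The present paper examines that assumption.

One obstruction is elementary. The output is linear in $q_2$, so its mean depends on the gain only through the conditional expectation of $q_2$ given the other parameters. We remove this obstruction by setting $q_2=1$. The remaining question is whether the mean output determines the joint distribution of two parameters that both change the shape of the response.

There is reason to hope that it does. Each of the infinitely many modes supplies a different one-dimensional projection of the distribution, and tomographic arguments give positive results in related ensemble problems [12]. Cârstea [6] proved that the averaged interior Green's operator determines the law of certain finite-dimensional random potentials. The negative results closest to our problem come from finite identities. Those in [6] are linear relations among finitely many boundary maps. Those of Le, Bariletto, Rinaldo and Ho [10] for mixture models come from differential or difference-differential equations in the parameters. We show that no such identity holds in $(q_1,q_3)$.

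The assumption nevertheless fails. For distributions of $(q_1,q_3)$ on a compact rectangle in $(0,\infty)^2$, we prove the following in Theorem 3.

- No distribution with a density bounded below on some open set is identifiable, however small that set is.
- Every discrete distribution is identifiable among all distributions.
- Suppose that the density is bounded below near the segment $1/36\le q_1\le1$, $q_3=1$. Then $E[\varphi(q_1)]$ is not identifiable for any bounded Borel $\varphi$ that is not almost everywhere constant on $[1/36,1]$.

Among distributions supported on that segment itself, all are identifiable. Thus an arbitrarily small spread in evaporation can make the mean diffusivity unidentifiable.

Our method is to describe the range of the averaging map. After a Mellin transform in time, mean responses are entire functions whose growth in two half-planes records the slowest decay rate and the shortest diffusion time. The resulting space is a weighted analogue of the Sonine spaces of de Branges [4] and Burnol [5]. We show that perturbations which leave the diffusivity marginal unchanged already fill this space up to finite codimension. They can therefore cancel changes in that marginal. One step removes low modes by a polynomial factor, an idea familiar from the moment method in parabolic control [7].

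The paper is organized as follows. Section 2 defines an abstract class of systems and studies their Mellin transforms. Section 3 treats discrete distributions, and Section 4 constructs densities with zero mean output. Section 5 applies the results to (1) and to a heterogeneous layer with a loss term. Section 6 discusses consequences and limitations.

## 2 The Mathematical Model

Let $q=(r,\theta)\in\mathbb R\times(0,\infty)$, where $e^r$ is the diffusivity and $\theta$ is a dimensionless second parameter. We consider systems with impulse response $h(e^rt,\theta)$, where $h(\cdot,\theta)$ has Laplace transform $G(s,\theta)=1/\Delta(s,\theta)$. The following assumptions are in force throughout Sections 2–4.

**D1.** The function $\Delta$ is entire on $\mathbb C^2$ and real on $\mathbb R^2$. Moreover $\Delta(k^2,\theta)=k\sinh k+O(e^{|\operatorname{Re}k|})$, uniformly for $k\in\mathbb C$ and bounded complex $\theta$.

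**D2.** For $\theta>0$, the zeros of $\Delta(\cdot,\theta)$ are simple and negative. We write them as $-\lambda_n(\theta)$, with $0<\lambda_0<\lambda_1<\cdots$.

**D3.** There are real polynomials $a(\theta)$ and $b(\theta)$ such that $(s-a)\partial_\theta\Delta=(s\partial_s-b)\Delta$. Either $a=b=0$, or $a>0$ on $(0,\infty)$.

For a compactly supported finite measure $\mu$, put
$$\bar h(t;\mu)=\int h(e^rt,\theta)\,d\mu .$$
The mean output under a probability measure $P$ is $\bar y(\cdot;P)=\bar h(\cdot;P)*u$. We call $\mu$ *invisible* if $\bar h(\cdot;\mu)=0$. Given a compact set $Q$, we call $P_0\in\mathcal P(Q)$ *identifiable* if $P-P_0$ is invisible for no other $P\in\mathcal P(Q)$.

We write $\langle z\rangle=3+|z|$. Positive constants $c,C$ may change from line to line, and all estimates are locally uniform in $\theta$.

By Rouché's theorem, $\omega_n=\sqrt{\lambda_n}=\pi n+O(1/n)$. About each $\theta_0>0$ there is a complex disc, independent of $n$, on which every $\lambda_n$ is holomorphic. We call it *the disc*. Applying D1 away from the zeros and the minimum modulus principle near them gives
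$$|\Delta(k^2,\theta)|\ge c\,\langle k\rangle e^{|\operatorname{Re}k|}\min\big(1,\operatorname{dist}(k,\{\pm i\omega_n\})\big).\tag{2}$$
Put $\phi_n=\log\lambda_n$. Evaluating D3 at $s=-\lambda_n$ gives
$$\phi_n'=1/(\lambda_n+a).\tag{3}$$
For $\theta>0$ these numbers are positive and strictly decreasing in $n$.

To treat small parameter sets we will also need powers of $G$. Fix an odd integer $J\ge1$ and let $h_J$ have Laplace transform $G^J$. Define coefficients $c_{n,l}(\theta)$ by
$$\ell_n(\varphi):=\sum_{l<J}c_{n,l}\,\varphi^{(l)}(\omega_n)=\operatorname*{Res}_{\omega=\omega_n}\big[-2\omega\,G(-\omega^2,\theta)^J\varphi(\omega)\big]$$
for holomorphic $\varphi$. The sum also defines $\ell_n$ on smooth functions. Set
$$U_n(z,\theta)=\ell_n(\omega^{-2z}),\qquad Z=\sum_{n\ge0}U_n,\qquad H(z,\theta)=\int_0^\infty h_J(t,\theta)\,t^{z-1}dt .$$

**Lemma 1.** *The $c_{n,l}$ are holomorphic and uniformly bounded on the disc. For $\theta>0$, the coefficient $c_{n,J-1}$ is real and nonzero, and*
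$$c_{n,l}=2(-1)^n(\pi n)^{1-J}\big(\gamma_l+O(1/n)\big),\tag{4}$$
*where*
$$\gamma(X)=\sum_l\gamma_lX^l=\frac1{(J-1)!}\prod_{j=1,3,\dots,J-2}(X^2+j^2).$$
*The function $H$ is entire in $z$, bounded on vertical strips, and equal to $\Gamma(z)Z$ for $\operatorname{Re}z\ge1$. Finally,*
$$(a\partial_\theta+z+Jb)\,U_n(z+1,\theta)=-\partial_\theta U_n(z,\theta).\tag{5}$$

*Proof.* The poles have exact order $J$. On $|\omega-\pi n|=1$ we have
$$-2\omega G^J=2\omega^{1-J}\csc^J\!\omega\,(1+O(1/n)).$$
Cauchy's formula gives the bounds and (4), with $\gamma(X)=\operatorname{Res}_0e^{X\omega}\csc^J\omega$. The product formula follows from $(\csc^j)''=j(j+1)\csc^{j+2}-j^2\csc^j$.

By (2), $G^J$ decreases rapidly on the imaginary axis, so $h_J$ vanishes to infinite order at $t=0$. Closing the inversion contour gives $h_J=\sum_n\ell_n(e^{-\omega^2t})$. The assertions about $H$ follow.

By D3, $(s-a)\partial_\theta G^J=(s\partial_s+Jb)G^J$. Multiplying by $(-s)^{-z-1}$ and integrating by parts around $-\lambda_n$ gives (5). ∎

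In particular, $\lambda_n^zU_n$ is a polynomial in $z$ of exact degree $J-1$, with coefficients bounded on the disc uniformly in $n$.

**Lemma 2.** *Let $\Lambda(z)=2^{J+1}J^{2z+J-2}\,\Gamma(2-J-2z)/\Gamma(1-z)$. Then $H=\Lambda(z)(1+o(1))$ as $\operatorname{Re}z\to-\infty$, uniformly in $\operatorname{Im}z$. Moreover,*
$$|H(z,\theta)|\le C\langle z\rangle^C|\Gamma(2-z)|\,(4/J^2)^{-\operatorname{Re}z},\qquad\operatorname{Re}z\le1.\tag{6}$$

*Proof.* Let $0<\epsilon\le1$. For $\operatorname{Re}k\ge\epsilon$, D1 and (2) give
$$|kG(k^2,\theta)-1/\sinh k|\le C\epsilon^{-2}\langle k\rangle^{-1}e^{-\operatorname{Re}k}.$$
By the Paley–Wiener theorem, $kG(k^2,\theta)=\int e^{-k\tau}d\varpi(\tau)$, where
$$\varpi=2\sum_{j=1,3,\dots}\delta_j+v(\tau)\,d\tau,\qquad\operatorname{supp}v\subset[1,\infty),\qquad\|e^{-\epsilon\tau}v\|_{L^2}\le C\epsilon^{-2}.$$
Thus $\varpi^{*J}$ is supported in $[J,\infty)$ and has mass $2^J$ at $J$. Its variation grows polynomially and is $O(\sqrt\epsilon)$ on $(J,J+\epsilon]$. For $\operatorname{Re}z$ sufficiently negative,
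$$\Gamma(1-z)H=\int_0^\infty G^Js^{-z}ds=2\Gamma(2-J-2z)\int\tau^{2z+J-2}\,d\varpi^{*J}(\tau).$$
The atom at $J$ dominates, which proves the asymptotic formula.

By the duplication formula, $|\Lambda(z)|$ and $|\Gamma(2-z)|(4/J^2)^{-\operatorname{Re}z}$ agree up to factors $C\langle z\rangle^{C}$ in a left half-plane. Hence (6) holds there. It holds on $\operatorname{Re}z=1$ by Lemma 1, and in the intervening strip by the Phragmén–Lindelöf principle. ∎

## 3 Identifiability and Consistency for Discrete Distributions

In this section $J=1$, so that $h=\sum_nc_ne^{-\lambda_nt}$ with $c_n=c_{n,0}$.

**Theorem 1.** *An invisible finite signed measure with compact support has no atoms. Moreover, no nontrivial finite linear combination of parameter derivatives of $h(e^rt,\theta)$, taken at finitely many points, vanishes for all $t>0$.*

*Proof.* Fix $q^0=(r_0,\theta_0)$ and $q=(r,\theta)\ne q^0$, and put $\varrho=e^{(r_0-r)/2}$. Say that $q$ *resonates* at a prime $p$ if $e^r\lambda_n(\theta)=e^{r_0}\lambda_p(\theta_0)$ for some $n$. This forces $n=\varrho p+O(1/p)$.

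If $\varrho$ is irrational, then $\varrho p$ is equidistributed modulo one by Vinogradov's theorem [11], so the resonant primes have relative density zero. If $\varrho$ is rational but not an integer, there are only finitely many. The same is true if $\varrho=1$, since a resonance at a large prime gives $n=p$, and then $\theta=\theta_0$ by (3).

Let $\mu$ be invisible. The measure
$$\Sigma=\int\sum_nc_n(\theta)\,\delta_{e^r\lambda_n(\theta)}\,d\mu$$
has polynomially growing variation and zero Laplace transform, so $\Sigma=0$. Suppose that $\mu$ has atoms. Choose an atom $q^0$ such that there is none with $r\le r_0-\log4$. By (3), the points with $\varrho\in\{2,3,\dots\}$ that resonate at some prime form a countable set. This set is $|\mu|$-null by the choice of $q^0$.

Now average the identities $\Sigma(\{e^{r_0}\lambda_p(\theta_0)\})=0$ over the primes $p\le X$ and let $X\to\infty$. The $c_n$ are bounded and $c_p\to-2$. Dominated convergence gives $\mu(\{q^0\})=0$, a contradiction.

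For the second assertion, let $q^0$ have the least $r$ among the points involved. Let $\sum_l\alpha_l\partial_r^{d-l}\partial_\theta^l\ne0$ be the principal part of the combination there. The combination is a series of exponentials in $t$ with polynomial coefficients. If it vanishes, letting $t\to\infty$ shows successively that each coefficient vanishes. All other points have $\varrho\le1$, so there are infinitely many primes at which none of them resonates. For each such prime, the coefficient of $t^d\exp(-e^{r_0}\lambda_p(\theta_0)t)$ gives
$$\sum_l\alpha_l\,\phi_p'(\theta_0)^l=0.$$
The numbers $\phi_p'(\theta_0)$ are distinct, so every $\alpha_l$ is zero, a contradiction. ∎

Consider the observations $Y_k=\bar y(kt_f/n;P_0)+e_k$, $k=1,\dots,n$. The errors are i.i.d. with mean zero and finite variance. The input is bounded and not almost everywhere zero on $[0,t_f]$.

**Corollary 1.** *Every $P_0\in\mathcal P(Q)$ concentrated on a countable set is identifiable. At such a $P_0$, the least squares estimator over $\mathcal P(Q)$ converges almost surely to $P_0$ in the Prohorov metric as $n\to\infty$.*

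*Proof.* If $P-P_0$ is invisible, then $P$ has the same atoms and weights as $P_0$. These have total mass one, so $P=P_0$.

Theorem 3 of [1] gives the stated convergence under two conditions. The map $P\mapsto\bar y(\cdot;P)$ must be continuous into $C[0,t_f]$, and no other $P$ may have the same mean output as $P_0$ on $[0,t_f]$. The first holds because $h$ is jointly continuous. For the second, Titchmarsh's convolution theorem shows that equal mean outputs force $\bar h(\cdot;P-P_0)$ to vanish on an initial interval. By analyticity it then vanishes for all $t>0$. ∎

## 4 Existence of Invisible Densities

Let $J$ again be any odd positive integer. Define
$$\mathcal M\mu(z)=\int e^{-rz}H(z,\theta)\,d\mu .$$
This is the Mellin transform of $\int h_J(e^rt,\theta)\,d\mu$. For $J=1$ it vanishes exactly when $\mu$ is invisible.

Let $\Omega\subset\mathbb R\times(0,\infty)$ be open, and let $Q_0\subset\Omega$ be compact and connected. Write $[r_-,r_+]$ for the range of $r$ on $Q_0$. The *$n$th band* is the interval of values taken by $r+\phi_n(\theta)$ on $Q_0$. We use the following conditions.

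**E1.** $r_+-r_-\ge2\log(1+2/J)$.

**E2.** Each band meets the next one.

**E3.** There is no $z\in\mathbb C$ for which $H(z,\cdot)$ is constant on an interval.

We assume E1 throughout this section. E2 and E3 are needed only in Theorem 2(b).

The idea of the construction is as follows. Near height $T$, a Mellin transform divided by $\Gamma(z)$ is nearly a superposition of exponentials $e^{-xz}$. By varying $\theta$ we can produce each of these exponentials separately, using a density of size at most $\exp(T^{0.98})$. This cost is affordable, because the transform of a compactly supported function can decay like $\exp(-T^{0.99})$.

### 4.1 A space of entire functions

Densities may be complex. We write $\hat f(z)=\int f(r)e^{-rz}dr$, and $\hat\mu(z,\theta)$ for the same transform of a density in the variable $r$. Put
$$[m,U]=\int m(z,\theta)U(z,\theta)\,d\theta,\qquad U_{-1}=\lambda_{-1}=1.$$
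Then $\mathcal M\mu=[\hat\mu,H]$, and $[\hat\mu,U_{-1}]$ is the transform of the *marginal* $\int\mu\,d\theta$.

Let $\mathcal G$ be the Gevrey class of compactly supported functions satisfying $|f^{(l)}|\le C^{l+1}l!^{1.005}$. It contains cutoffs and partitions of unity. It is stable under multiplication by analytic functions and under analytic changes of variable [9]. On each vertical line its members satisfy
$$|\hat f(z)|\le C\exp(-c|\operatorname{Im}z|^{0.995}).\tag{7}$$

Since $r_+>r_-$ and $\phi_n=2\log(\pi n)+o(1)$, consecutive bands eventually meet. Choose $N$ so that the bands with $n\ge N$ have union $[x_-,\infty)$. Under E2, take $N=0$. Put $x_+=r_++\log(4/J^2)$.

Call $\mu$ *reduced* if $[\hat\mu,U_n]=0$ for $0\le n<N$. Let $\mathcal N$ be the space of reduced densities in $C_c^\infty(\Omega)$ with zero marginal, and let $\mathcal R=\mathcal M(\mathcal N)$.

Let $Q_\epsilon$ be the closed $\epsilon$-neighborhood of $Q_0$ in the metric $|r-r'|+|\phi_0(\theta)-\phi_0(\theta')|$. Fix $\delta\in(0,1)$ such that $Q_{2\delta}$ is a compact subset of $\Omega$. Set $\kappa=\delta/10$ and $\alpha=0.99$, and define
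$$E(z)=\begin{cases}|\Gamma(z)|\,e^{-x_-(\operatorname{Re}z-1)},&\operatorname{Re}z\ge1,\\ |\Gamma(2-z)|\,e^{-x_+(\operatorname{Re}z-1)},&\operatorname{Re}z\le1.\end{cases}$$
An entire function $F$ has *excess at most $\epsilon$* if $|F(z)|\le C\langle z\rangle^CE(z)e^{\epsilon|\operatorname{Re}z-1|}$. By (3), on $Q_\epsilon$ we have $r+\phi_N\ge x_--\epsilon$ and $r\le r_++\epsilon$. Lemmas 1 and 2 therefore show that $\mathcal M\mu$ has excess at most $\epsilon$ whenever $\mu$ is reduced and supported in $Q_\epsilon$.

Let $\mathcal F$ be the space of entire functions of excess at most $\delta$ with
$$\|F\|=\sup_{y\in\mathbb R}e^{|y|^\alpha}\,|F(1+iy)/\Gamma(1+iy)|<\infty .$$
Apply the Phragmén–Lindelöf principle in the two half-planes, with the multipliers $\exp\big((\pm(z-1))^\alpha/\cos(\pi\alpha/2)\big)$. This gives
$$|F(z)|\le\|F\|\,E(z)\,e^{\delta|\operatorname{Re}z-1|-|z-1|^\alpha}.\tag{8}$$
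Hence $\mathcal F$ is a Banach space whose bounded sets are normal families.

For a point $(r_0,\theta_0)\in Q_0$, let $I$ be an open interval centered at $\theta_0$. Its length is small and independent of the point. Let $\nu\ge0$ be a translate of a fixed member of $\mathcal G$, with integral one and support in the middle half of $I$. A *test polynomial* is a polynomial in $z$ with coefficients in $C_c^\infty(I)$.

**Lemma 3.** *(a) There is a polynomial $D$, with $|D(z)|\ge c$ for $|z|\ge C$, and there are functions $m_n(z,\theta)$, $-1\le n<N$, such that*
$$[m_n,U_{n'}]=\delta_{nn'}D,\qquad -1\le n'<N.$$
*Each $\lambda_n^{-z}m_n$ is a test polynomial. Degrees and bounds are uniform over the points of $Q_0$.*

*(b) There are functions $m^\pm$ with $[m^\pm,U_n]=0$ for $-1\le n<N$. Each is a test polynomial times $e^{-\varrho_\pm(\theta)z}$, where the smooth curve $r=\varrho_\pm(\theta)$ lies in $Q_\kappa$. The functions $B_\pm=[m^\pm,H]$ have excess at most $\kappa$, and for some $X>1$,*
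$$|B_\pm(z)|\ge c\langle z\rangle^{-C}E(z),\qquad\pm\operatorname{Re}z\ge X .$$

*Proof.* All Wronskians are taken in $\theta$, and a star denotes the formal transpose. Multiply the Wronskian of distinct functions $U_n$ by the product of the corresponding $\lambda_n^z$. The result is a polynomial in $z$. Its leading coefficient is a nonvanishing real function times the Vandermonde determinant of the $\phi_n'$, where $\phi_{-1}'=0$. By (3), this coefficient never vanishes.

(a) Let $\mathcal W_nY$ be $\operatorname{Wr}(U_{-1},\dots,U_{N-1})$ with $Y$ in place of $U_n$, multiplied by the factors $\lambda_{n'}^z$ for the other indices. Take $m_n=\mathcal W_n^*(\nu\lambda_n^z)$ and
$$D=\int\nu\,(\lambda_0\cdots\lambda_{N-1})^z\operatorname{Wr}(U_{-1},\dots,U_{N-1})\,d\theta .$$

(b) Put $\mathcal WY=(\lambda_0\cdots\lambda_{N-1})^z\operatorname{Wr}(U_{-1},\dots,U_{N-1},Y)$ and
$$m^+=e^{-x_-z}\,\mathcal W^*(\nu\lambda_N^z),\qquad m^-=e^{-r_+z}\,\mathcal W^*\nu .$$
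For $m^+$ we use a point of $Q_0$ where $r+\phi_N=x_-$, and for $m^-$ a point where $r=r_+$. Only the lower bounds need proof.

For $n\ge N$, the polynomials $\lambda_n^z\mathcal WU_n$ have a common degree $d$ and uniformly bounded coefficients. The term $n=N$ therefore dominates as $\operatorname{Re}z\to+\infty$, and
$$B_+=\Gamma(z)e^{-x_-z}z^d\,(C_++o(1)),\qquad C_+\ne0.$$

Since $U_{-1}=1$, expansion along the last column gives $\mathcal WY=\sum_{l=0}^Nw_l\,\partial_\theta^{l+1}Y$. The polynomial $w_0$ has degree $d'=NJ+N(N+1)/2$, with a nonvanishing real leading coefficient $v(\theta)$. The other $w_l$ have lower degree. Hence
$$B_-=e^{-r_+z}[\tilde\nu,\partial_\theta H],\qquad\tilde\nu=z^{d'}\big(\nu v+O(1/z)\big)\ \text{ in }C^1(I).$$
Use (5) for $\operatorname{Re}z\ge1$, integrate by parts, and continue analytically. We obtain
$$B_-=-e^{-r_+z}\int\Big(\tilde\nu+\frac{Jb\tilde\nu-(a\tilde\nu)'}z\Big)H(z+1,\theta)\,d\theta .$$
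By Lemma 2, this equals $e^{-r_+z}z^{d'}\Lambda(z+1)(C_-+o(1))$ as $\operatorname{Re}z\to-\infty$, with $C_-\ne0$. ∎

The next lemma lowers the excess by division.

**Lemma 4.** *There is a linear map $F\mapsto\mu_F^0$ from $\mathcal F$ to $\mathcal N$ such that $F_1=F-\mathcal M\mu_F^0$ satisfies*
$$|F_1(z)|\le C\|F\|\langle z\rangle^{C_1}E(z)\,e^{2\kappa|\operatorname{Re}z-1|-|z-1|^\alpha}.\tag{9}$$

*Proof.* Define
$$f_+(r)=\frac1{2\pi i}\int_{\operatorname{Re}z=X}e^{rz}\,\frac{F(z)}{B_+(z)}\,dz .$$
By (8) and Lemma 3, $f_+$ is smooth and $O(e^{Xr})$. Moving the contour to the right shows that it vanishes for $r<-\delta$.

Choose $\chi\in\mathcal G$ equal to one on $[-\delta,0]$ and to zero on $[\kappa,\infty)$, and put $M_+=\widehat{\chi f_+}$. The function $(1-\chi)f_+$ is supported in $[0,\infty)$, so $F/B_+-M_+$ is bounded for $\operatorname{Re}z\ge X+1$. Also $M_+=O(e^{\kappa|\operatorname{Re}z|})$ for $\operatorname{Re}z\le X+1$. Writing $M_+$ as the convolution of $\hat\chi$ with $F/B_+$ and using (7), we get
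$$|M_+(1+iy)|\le C\|F\|\langle y\rangle^Ce^{-|y|^\alpha}.$$

Define $M_-$ in the same way from $F/B_-$ on $\operatorname{Re}z=-X$, using $\chi(-r)$. Then $\hat\mu_F^0=M_+m^++M_-m^-$ defines a member of $\mathcal N$ supported in $Q_{\delta+\kappa}$. The remainder $F_1=F-M_+B_+-M_-B_-$ has excess at most $2\kappa$ and satisfies (9) on $\operatorname{Re}z=1$. The argument for (8) extends (9) to the plane. ∎

### 4.2 Approximation of a single exponential

Fix a real $\rho\in\mathcal G$ supported in $[-\kappa,\kappa]$, with $\rho(0)=1/(2\pi)$. Poisson summation gives
$$\sum_{T\in\mathbb Z}\hat\rho(i(y-T))=1.\tag{10}$$
Put $z_T=1+iT$ and $x_T=x_++2\log|T|$. We write $O(T^{-\infty})$ for a quantity that is $O(|T|^{-A})$ for every $A$.

**Lemma 5.** *For each $A$ there is a $T_0$ with the following property. If $|T|\ge T_0$ and $x\in[x_-,x_T]$, there is a density $\mu_{T,x}\in\mathcal N$ supported in $Q_{4\kappa}$ such that*
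$$\left|\frac{\mathcal M\mu_{T,x}(z_T+iy)}{\Gamma(z_T+iy)}-\hat\rho(iy)e^{-ixy}\right|\le|T|^{-A}e^{-2|y|^\alpha},\qquad y\in\mathbb R.\tag{11}$$
*Moreover, $\|\mu_{T,x}\|_{C^l}\le C_l\exp(|T|^{0.98})$ for every $l$, uniformly in $T$ and $x$.*

*Proof.* By conjugation we may assume $T>0$. We first write $x=r_0+2\log\xi$, with $(r_0,\theta_0)\in Q_0$, in one of two ways.

*Case 1: $x\le\frac43\log T$.* Then $x$ lies in a band $n_*\ge N$, so we can take $\xi=\omega_{n_*}(\theta_0)\le CT^{2/3}$. Let $w$ be a small fixed constant and put $\phi=\phi_{n_*}-\phi_{n_*}(\theta_0)$.

*Case 2: $x>\frac43\log T$.* By E1, the intervals $[r_-,r_+]+2\log(2T/j)$, for odd $j\ge J$, cover $(-\infty,x_T]$. We can therefore take $\xi=2T/j$ for such a $j$, and then $cT^{2/3}\le\xi\le2T$. Put $w=\xi T^{-5/9}$ and $\phi=0$.

In both cases $w\le\xi/2$ and $\xi^{4/3}/w\le CT^{8/9}$. Fix $\psi_0\in C_c^\infty(-1,1)$ with $0\le\psi_0\le1$ and $\psi_0=1$ on $[-\frac12,\frac12]$. Put $\psi(\omega)=\psi_0((\omega-\xi)/w)$.

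In Case 1 we choose $w$, and then the length of $I$, so that for $\theta\in I$ the function $\psi$ equals one near $\omega_{n_*}(\theta)$ and vanishes near every other $\omega_n(\theta)$. These choices are uniform, because the $\omega_n$ are uniformly separated and uniformly Lipschitz in $\theta$.

*Step 1: a polynomial window.* Let $L=\lfloor c_0\xi^{2/3}\rfloor$ and
$$\Pi(\omega,\theta)=\prod_{0\le n<L}\big(1-\lambda_n(\theta)\omega^{-2}\big)^J .$$
We have $\sum_{n<L}\lambda_n\le CL^3$. For a small constant $c_0$ it follows that $\frac12\le\Pi\le1$ and $\partial_\omega^l\Pi=O(\xi^{-l})$ on $\operatorname{supp}\psi$. At $\omega_n$ with $n<L$, the function $\Pi$ vanishes to order $J$. At $\omega_n$ with $n\ge L$, its derivatives of order less than $J$ are $O(T^C)$, since every factor lies in $[0,1]$.

The frequencies with $n\ge L$ satisfy $\omega_n\ge\omega_*:=c\xi^{2/3}$. Substitute $\omega=\omega_*/|v|$. Then $\omega^2\psi(\omega)$ becomes a smooth even function of $v\in[-1,1]$ whose $l$th derivative is at most $C_lT^{2+8l/9}$. Its $k$th Chebyshev coefficient is thus at most $C_lT^2(T^{8/9}/k)^l$. Truncating at degree $T^{0.9}$ gives a polynomial $P(\omega^{-2})$ that approximates it in $C^J$ with error $O(T^{-\infty})$. Write
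$$\omega^{-2}P(\omega^{-2})\,\Pi(\omega,\theta)=\sum_{k=1}^Kp_k(\theta)\,\omega^{-2k},\qquad K=\lfloor T^{0.9}\rfloor.$$
On the disc, the $p_k$ are holomorphic and bounded by $(CT)^{CK}\le\exp(T^{0.91})$. Define
$$W_n=\sum_{k=1}^K\int\nu e^{z\phi}p_k\,U_n(z+k,\theta)\,d\theta,\qquad W=\sum_{n\ge0}\int\nu e^{z\phi}\,\ell_n(\omega^{-2z}\psi\Pi)\,d\theta .$$
The window $\psi$ vanishes near $\omega_n$ for $n<N$, and $\sum_n\lambda_n^{-1}<\infty$. On $\operatorname{Re}z=1$ we therefore have $|W|\le C\langle z\rangle^J$ and
$$\Big|\sum_{n\ge0}W_n-W\Big|+\sum_{0\le n<N}|W_n|=O(T^{-\infty})\langle z\rangle^J.\tag{12}$$

*Step 2: a lower bound.* We claim that
$$|\xi^{2z}W(z)|\ge cT^{-J},\qquad|z-z_T|\le T^{1/2}.\tag{13}$$

In Case 1 only $n_*$ contributes. Since $|z|/\xi\to\infty$, the highest derivative in $\ell_{n_*}$ dominates:
$$\xi^{2z}W=\int\nu\,c_{n_*,J-1}\,\Pi(\omega_{n_*},\theta)\,(-2z/\omega_{n_*})^{J-1}(1+o(1))\,d\theta .$$
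The coefficient $c_{n_*,J-1}$ has constant sign and modulus at least $c\xi^{1-J}$. This gives (13).

In Case 2, the frequencies with $|\omega_n-\xi|\le w$ satisfy
$$\log(\omega_n/\xi)=(\pi n-\xi)/\xi+O(T^{-10/9}),\qquad\log(\omega_n/\xi)=O(T^{-5/9}).$$
Since $2T/\xi=j$ is odd, it follows that $(-1)^n(\omega_n/\xi)^{-2z}=e^{2iT}+o(1)$. Each derivative of $\omega^{-2z}$ contributes a factor $-ij(1+o(1))$, while the derivatives of $\psi\Pi$ are $o(1)$. By (4),
$$\xi^{2z}\ell_n(\omega^{-2z}\psi\Pi)=2\xi^{1-J}e^{2iT}\big(\gamma(-ij)\,(\psi\Pi)(\omega_n)+o(j^{J-1})\big).$$
Because $j\ge J$, we have $|\gamma(-ij)|\ge cj^{J-1}$. There are $O(w)$ terms, and $\sum_n(\psi\Pi)(\omega_n)\ge cw$. This proves (13).

*Step 3: removal of the shifts in $z$.* We construct a function $m(z,\theta)$, entire in $z$ and in $C_c^\infty(I)$ as a function of $\theta$, such that $[m,1]=0$ and
$$|\partial_\theta^lm|\le C_l\langle z\rangle^{T^{0.95}+l}e^{\kappa|\operatorname{Re}z|}\qquad(z\in\mathbb C),\tag{14}$$
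$$\sum_{n\ge0}\big|[m,U_n]-W_n\big|=O(T^{-\infty})\qquad(\operatorname{Re}z=1,\ |z-z_T|\le T/4).\tag{15}$$

Suppose first that $a=b=0$. Then (5) gives $U_n(z+k)=(-\partial_\theta)^kU_n(z)/(z)_k$, where $(z)_k=z(z+1)\cdots(z+k-1)$. Let $t_k$ be the Taylor polynomial of $1/(z)_k$ at $z_T$ of degree $\lfloor T^{0.94}\rfloor$, and take
$$m=\sum_{k=1}^Kt_k(z)\,\partial_\theta^k(\nu e^{z\phi}p_k).$$
For $I$ short enough, the Gevrey bounds on $\nu$ and Cauchy's estimates give
$$|\partial_\theta^{k+l}(\nu e^{z\phi}p_k)|\le C_l\langle z\rangle^{T^{0.92}+l}e^{\kappa|\operatorname{Re}z|}.$$
We have $|1/(z)_k|\le1$ for $|z-z_T|\le T/2$. Hence $|t_k|\le C(4\langle z\rangle)^{T^{0.94}}$ everywhere, and the Taylor error is $O(2^{-T^{0.94}})$ for $|z-z_T|\le T/4$. This proves (14) and (15).

Suppose next that $a>0$. Shrink the disc so that $a$ is bounded away from zero on it, and let $\sigma'=1/a$ with $\sigma(\theta_0)=0$. Fix $k$ and put $f_k=\nu p_ke^{z(\phi-\sigma)}$. For $l=k-1,\dots,0$, define $Y_l$ and $f_l$ by
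$$(l+Jb)Y_l-(aY_l)'=f_{l+1},\qquad f_l=\frac{(z+l+Jb-a')Y_l-f_{l+1}}a,$$
with $Y_l=0$ at the left end of $I$. The function $y_l=e^{z\sigma}Y_l$ then satisfies
$$(z+l+Jb)y_l-(ay_l)'=e^{z\sigma}f_{l+1},\qquad y_l'=e^{z\sigma}f_l.$$
Two integrations by parts and (5) give
$$\int_Ie^{z\sigma}f_{l+1}U_n(z+l+1)=\int_Ie^{z\sigma}f_lU_n(z+l)-y_l\big(U_n(z+l)+aU_n(z+l+1)\big)\Big|_{\partial I}.\tag{16}$$

We show that the boundary terms are negligible. The Volterra operator $f_{l+1}\mapsto Y_l$ has kernel
$$-\frac1{a(\theta)}\exp\int_s^\theta\frac{l+Jb}a .$$
This kernel is holomorphic for $\theta$ and $s$ in the disc, and is bounded by $Ce^{CK|\theta-s|}$. When such kernels are composed along straight segments, the exponents add up to $CK|\theta-s|$. The multipliers in the formula for $f_l$ are at most $CK\langle z\rangle$. Consequently
$$Y_l(\theta)=\int_{s<\theta}\mathcal K_l(\theta,s;z)\,\nu(s)p_k(s)\,e^{z(\phi-\sigma)(s)}\,ds,\tag{17}$$
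where $\mathcal K_l$ is polynomial in $z$, holomorphic in $(\theta,s)$, and bounded by $(CK\langle z\rangle)^K\le\langle z\rangle^{T^{0.91}}$.

By (3), $(\phi-\sigma)'$ equals $1/(\lambda_{n_*}+a)-1/a$ in Case 1 and $-1/a$ in Case 2. It is uniformly bounded away from zero. For $\theta$ to the right of $\operatorname{supp}\nu$, use $\phi-\sigma$ as the variable of integration in (17). The integral becomes the transform of a Gevrey function. On the segment in (15), the bound (7) then gives
$$|Y_l(\theta)|+|Y_l'(\theta)|\le C\exp(T^{0.92}-cT^{0.995}).$$
On that segment we also have $\sum_n|U_n(z+l)|\le C^KT^J$ for $l\le K$. Hence the boundary terms in (16), summed over $n$, $l$ and $k$, are $O(T^{-\infty})$.

Let $\chi_1\in C_c^\infty(I)$ be a fixed cutoff equal to one near the middle half of $I$. Define $m$ to be the sum over $k$ of the functions $\partial_\theta(\chi_1y_0)$. The cutoff changes $y_0$ only to the right of $\operatorname{supp}\nu$, so (16) proves (15). For $I$ short enough, (17) and Cauchy's estimates prove (14).

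*Step 4: the density.* Using Lemma 3(a), put
$$\tilde m=Dm-\sum_{0\le n<N}[m,U_n]\,m_n .$$
Then $[\tilde m,U_n]=0$ identically for $-1\le n<N$. The function $\tilde m$ satisfies (14) with an extra factor $\langle z\rangle^Ce^{\kappa|\operatorname{Re}z|}$. By (12) and (15), we have $[\tilde m,Z]=DW+O(T^{-\infty})$ on the segment in (15).

Write $\zeta=z-z_T$. By (13), the function $\xi^{-2\zeta}/(DW)(z_T+\zeta)$ is holomorphic and $O(T^{J+2})$ for $|\zeta|\le T^{1/2}$. Let $\Psi$ be its Taylor polynomial at zero of a fixed degree, chosen large in terms of $A$. For large $T$,
$$\big|\Psi(iy)\,[\tilde m,Z](z_T+iy)-\xi^{-2iy}\big|\le\begin{cases}T^{-A-1},&|y|\le T^{1/4},\\ T^{C},&T^{1/4}\le|y|\le T/4,\\ \exp(C|y|^{0.96}),&|y|\ge T/4.\end{cases}$$
The last bound comes from (14). Define
$$\hat\mu_{T,x}(z,\theta)=\hat\rho(\zeta)\,\Psi(\zeta)\,e^{-r_0\zeta}\,\tilde m(z,\theta).$$
By the Paley–Wiener–Schwartz theorem, $\mu_{T,x}$ is supported where $|r-r_0|\le3\kappa$ and $\theta\in I$. Inversion on $\operatorname{Re}z=1$, together with (7) and (14), shows that it is smooth with the stated bounds. It belongs to $\mathcal N$ by the choice of $\tilde m$. Multiplying the three bounds above by $|\hat\rho(iy)|$ gives (11). ∎

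### 4.3 The range of the averaging map

**Proposition 1.** *The space $\mathcal R\cap\mathcal F$ has finite codimension in $\mathcal F$.*

*Proof.* Let $F\in\mathcal F$, take $F_1$ from Lemma 4, and put $\Phi=F_1/\Gamma$. For an integer $T$ with $|T|$ large, set
$$R=|T|^{0.01},\qquad S_T=\|F\|\,|T|^{C_1}e^{-|T|^\alpha}.$$
Let $z=z_T+\zeta$ with $|\zeta|\le4R$. Then $|z-1|^\alpha\ge|T|^\alpha-C$. Stirling's formula gives $|\Gamma(2-z)/\Gamma(z)|\le C|T|^{-2\operatorname{Re}\zeta}$. Thus (9) yields
$$|\Phi(z_T+\zeta)|\le CS_T\begin{cases}e^{-(x_--2\kappa)\operatorname{Re}\zeta},&\operatorname{Re}\zeta\ge0,\\ e^{-(x_T+2\kappa)\operatorname{Re}\zeta},&\operatorname{Re}\zeta\le0.\end{cases}\tag{18}$$

Define
$$g_T(x)=\frac1{2\pi}\int\psi_0\Big(\frac y{2R}\Big)\,\Phi(z_T+iy)\,e^{ixy}\,dy,$$
so that $|g_T|\le CRS_T$. The cutoff has an almost analytic extension $\tilde\psi(\zeta)$, supported in $|\zeta|\le4R$, with $|\bar\partial\tilde\psi|\le C_lR^{-1-l}|\operatorname{Re}\zeta|^l$. For $x\ge x_T+3\kappa$, apply Stokes' formula in $\operatorname{Re}\zeta\le0$. By (18),
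$$|g_T(x)|\le C_lS_TR^{-l}(x-x_T-2\kappa)^{-l-1}.$$
The other half-plane gives the corresponding bound for $x\le x_--3\kappa$. With $X_T=[x_--3\kappa,x_T+3\kappa]$, Fourier inversion therefore gives
$$\psi_0\Big(\frac y{2R}\Big)\Phi(z_T+iy)=\int_{X_T}g_T(x)e^{-ixy}\,dx+O(T^{-\infty})S_T.\tag{19}$$

Apply Lemma 5 with $A=C_1+3$. For $x\in X_T$, choose $x'\in[x_-,x_T]$ with $|x-x'|\le4\kappa$, as a step function of $x$. Set
$$\tilde\mu_{T,x}(r,\theta)=e^{(x-x')z_T}\mu_{T,x'}(r-x+x',\theta).$$
This density lies in $\mathcal N$, is supported in $Q_{8\kappa}$, and satisfies (11) for $x$. Since $\alpha>0.98$, the series
$$\mu_F^1=\sum_{|T|\ge T_0}\int_{X_T}g_T(x)\,\tilde\mu_{T,x}\,dx$$
converges in every $C^l$. Its sum belongs to $\mathcal N$ and depends linearly on $F$.

By (11) and (19), and by (7) and (9) where $|y|\ge R$, we have
$$\left|\hat\rho(iy)\Phi(z_T+iy)-\int_{X_T}g_T(x)\,\frac{\mathcal M\tilde\mu_{T,x}}{\Gamma}(z_T+iy)\,dx\right|\le\frac{C\|F\|}{\langle T\rangle}\,e^{-|T|^\alpha-2|y|^\alpha}.$$
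For $|T|<T_0$, the same bound holds for the first term alone. Replace $y$ by $y-T$ and sum over $T$, using (10) and $|y|^\alpha\le|T|^\alpha+|y-T|^\alpha$. The function $\mathcal CF=F-\mathcal M(\mu_F^0+\mu_F^1)$ then satisfies
$$|\mathcal CF(1+iy)/\Gamma(1+iy)|\le C\|F\|\,\langle y\rangle^{-1}e^{-|y|^\alpha}.$$
It has excess at most $8\kappa<\delta$, so $\mathcal C$ is a bounded operator on $\mathcal F$.

If $(F_k)$ is bounded, then by (8) a subsequence of $(\mathcal CF_k)$ converges locally uniformly. The extra factor $\langle y\rangle^{-1}$ makes it converge in norm. Hence $\mathcal C$ is compact. The range of $1-\mathcal C$ thus has finite codimension, and it is contained in $\mathcal R$. ∎

**Theorem 2.** *Assume D1–D3 and E1.*

*(a) The real densities $\mu\in C_c^\infty(\Omega)$ with $\mathcal M\mu=0$ form an infinite-dimensional space.*

*(b) If E2 and E3 also hold, then every real $f\in\mathcal G$ supported in $[r_-,r_+]$ is the marginal of such a density.*

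*Proof.* Since $h_J$ is real, the kernel of $\mathcal M$ is closed under conjugation. It suffices to construct complex densities.

(a) Fix $(r_0,\theta_0)\in Q_0$. For $f\in\mathcal G$ supported within $\kappa$ of $r_0$, define $\hat\mu_f=\hat f\,m_{-1}$. This density is reduced and supported in $Q_\delta$, and $\mathcal M\mu_f\in\mathcal F$ by (7). By Proposition 1, there is an infinite-dimensional space of such $f$ for which $\mathcal M\mu_f=\mathcal M\mu'$ with some $\mu'\in\mathcal N$. The marginal of $\mu_f-\mu'$ has transform $D\hat f$. These differences therefore span an infinite-dimensional subspace of the kernel.

(b) Let $\mathcal F^\infty=\{F:z^lF\in\mathcal F\text{ for all }l\ge0\}$. Because $\mathcal M(\partial_r\mu)=z\mathcal M\mu$, multiplication by $z$ acts on the quotient
$$\mathcal V=\mathcal F^\infty/(\mathcal R\cap\mathcal F^\infty).$$
This quotient is finite-dimensional by Proposition 1.

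Let $z_0\in\mathbb C$. The space $(z-z_0)\mathcal F^\infty$ consists of all members of $\mathcal F^\infty$ that vanish at $z_0$. By E3, there is a $g\in C_c^\infty(I)$ with $[g',H](z_0)\ne0$. Choose $f_0\in\mathcal G$ supported near $r_0$ with $\hat f_0(z_0)\ne0$. The density $f_0(r)g'(\theta)$ then gives a member of $\mathcal R\cap\mathcal F^\infty$ that is nonzero at $z_0$. Hence $z-z_0$ is surjective on $\mathcal V$. This holds for every $z_0$, so multiplication by $z$ has no eigenvalue and $\mathcal V=0$. Thus $\mathcal F^\infty\subset\mathcal R$.

Use a partition of unity to write $f$ as a finite sum $\sum_kf_k$, where $f_k\in\mathcal G$ is supported within $\kappa$ of $r_k$ and $(r_k,\theta_k)\in Q_0$. Let $\nu_k$ be the function $\nu$ belonging to that point. The density $\mu_0=\sum_kf_k(r)\nu_k(\theta)$ has marginal $f$. Since $N=0$, it satisfies $\mathcal M\mu_0\in\mathcal F^\infty$. Subtract from $\mu_0$ a member of $\mathcal N$ with the same transform. ∎

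## 5 Application to the Transdermal Transport of Alcohol

In both examples, $Q$ is a compact rectangle of values $(q_1,q_3)\in(0,\infty)^2$. We say that $P_0$ is *bounded below* on an open set if it dominates a positive multiple of Lebesgue measure there. Suppose that this set supports a smooth invisible density $\mu$ with $\int\mu=0$. Then, for small $\epsilon$, the measure $P_0+\epsilon\mu$ is a probability measure with the same mean output as $P_0$ for every input.

### 5.1 Example 1: Random Diffusivity and Evaporation

Consider (1) with $q_2=1$. Put $r=\log q_1$, $\beta=q_3/q_1$ and $\theta=2\beta$. Taking Laplace transforms gives the form of Section 2, with
$$\Delta(k^2,\theta)=k\sinh k+\beta\cosh k .$$
The frequencies solve $\omega\tan\omega=\beta$, and $\pi n<\omega_n<\pi n+\pi/2$. Thus D1 and D2 hold. Direct differentiation gives D3, with $a=\beta+\beta^2$ and $b=(1+\beta)/2$.

**Theorem 3.** *For system (1) with $q_2=1$, the following statements hold.*

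*(a) Every $P_0\in\mathcal P(Q)$ concentrated on a countable set is identifiable.*

*(b) Every nonempty open $\Omega\subset(0,\infty)^2$ carries an infinite-dimensional space of real invisible densities in $C_c^\infty(\Omega)$. Hence no $P_0$ that is bounded below on a nonempty open set is identifiable. In particular, no $P_0$ with a continuous density is identifiable.*

*(c) Let $P_0$ be bounded below on a neighborhood of $[1/36,1]\times\{1\}$. Let $\varphi$ be a bounded Borel function that is not almost everywhere constant on $[1/36,1]$. Then some $P\in\mathcal P(Q)$ has the same mean output as $P_0$ for every input, while $E_P[\varphi(q_1)]\ne E_{P_0}[\varphi(q_1)]$.*

*Proof.* Part (a) is Corollary 1.

(b) In the coordinates $(r,\theta)$, choose a nondegenerate segment $Q_0=[r_-,r_+]\times\{\theta_0\}$ in $\Omega$. Take an odd $J$ large enough for E1. Introduce the coordinates $\tau=q_1^{-1/2}$ and $p=q_3\tau$, and put
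$$S=p\cosh(\tau\sqrt s)+\sqrt s\sinh(\tau\sqrt s),$$
so that $\Delta(e^{-r}s,\theta)=\tau S$. Apply Theorem 2(a), take Laplace transforms in time, and absorb the smooth positive factors into the densities. We obtain an infinite-dimensional space of real $g\in C_c^\infty(\Omega)$ with
$$\iint g\,S^{-J}\,d\tau\,dp=0,\qquad s>0.\tag{20}$$

It remains to pass from $S^{-J}$ to $S^{-1}$. We have $S_pS_\tau-SS_{p\tau}=s$ and $S_{p\tau}=S-pS_p$. These identities give
$$\mathcal L_jS^{-j}=j(j+1)\,s\,S^{-j-2},\qquad\mathcal L_j=\partial_p\partial_\tau-jp\,\partial_p-j^2 .$$
By (20), the density $\mathcal L_1^*\mathcal L_3^*\cdots\mathcal L_{J-2}^*g$ annihilates $S^{-1}$ for all $s>0$. The transfer function of (1) is $\tau S^{-1}$, so this density becomes invisible after division by $\tau$.

Each $\mathcal L_j^*$ is injective on $C_c^\infty(\Omega)$. Indeed, a Fourier transform in $\tau$, with dual variable $\omega$, turns $\mathcal L_j^*g=0$ into
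$$\partial_p\big((i\omega+jp)\tilde g\big)=j^2\tilde g.$$
This is a regular first-order equation for $p>0$, and it has no nonzero compactly supported solution. The invisible densities therefore form an infinite-dimensional space, and so do those with integral zero.

(c) Take $J=1$ and $Q_0=[1/36,1]\times\{1\}$. Condition E1 holds because $36\ge9$.

For E2, it suffices that $\lambda_{n+1}/36$ at $q_1=1/36$ be at most $\lambda_n$ at $q_1=1$. The former is less than $\pi^2(n+3/2)^2/36$. For $n\ge1$, this is less than $\pi^2n^2$. For $n=0$ it equals $\pi^2/16$, and $\omega_0>\pi/4$ when $\beta=1$.

For E3, first let $\operatorname{Re}z<1$. Then
$$\Gamma(1-z)H=\int_0^\infty\frac{2k^{1-2z}}{\cosh k}\,\frac{dk}{\beta+k\tanh k}.$$
As a function of $\beta$, this is the Stieltjes transform of a nonzero finite measure. It is analytic, is not identically zero, and tends to zero at infinity. Hence it is constant on no interval. For $\operatorname{Re}z\ge1$, the series $Z=\sum_nc_n\lambda_n^{-z}$ is analytic in $\beta>0$. It is unbounded as $\beta\to0$, because $\lambda_0\to0$, $c_0\to1$, and the remaining sum stays bounded. This proves E3.

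Since $\varphi$ is not almost everywhere constant, there is a real $f\in\mathcal G$ supported in $[-\log36,0]$ with $\int f=0$ and $\int\varphi(e^r)f(r)\,dr\ne0$. Apply Theorem 2(b) to $f$. ∎

**Remark.** On the line $q_3=1$ itself, no nonzero compactly supported measure is invisible. Along that line, (3) gives
$$\frac d{dr}(r+\phi_n)=1-\frac{2\beta}{\lambda_n+\beta+\beta^2}>0,$$
because $\beta/(\lambda_n+\beta^2)=\sin(2\omega_n)/(2\omega_n)<1$. Near its lowest possible rate, the measure $\Sigma$ from the proof of Theorem 1 is therefore an injective image of $c_0\mu$ near the least point of $\operatorname{supp}\mu$. It cannot vanish there. The failure in part (c) is thus caused by the spread in $q_3$.

### 5.2 Example 2: A Heterogeneous Layer with a Random Loss Rate

Now let $q_3$ be a first-order loss rate. Consider the following system, with zero initial state:
$$x_t=q_1\big(x_{\eta\eta}-V(\eta)x\big)-q_3x,\qquad y(t)=x(t,0),$$
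$$x_\eta(t,0)=\beta_0x(t,0),\qquad q_1\big(x_\eta(t,1)+\beta_1x(t,1)\big)=u(t).$$
The bounded measurable function $V\ge0$ and the constants $\beta_0,\beta_1\ge0$ are known.

**Theorem 4.** *For this system, every $P_0\in\mathcal P(Q)$ concentrated on a countable set is identifiable. If $P_0$ is bounded below near a compact connected set $Q_0$ on which $\max q_1\ge9\min q_1$, then $P_0$ is not identifiable. If $Q_0$ also satisfies E2, the conclusion of Theorem 3(c) holds with the range of $q_1$ on $Q_0$ in place of $[1/36,1]$.*

*Proof.* Put $r=\log q_1$ and $\theta=q_3/q_1$. Then $\Delta=v'(1)+\beta_1v(1)$, where
$$v''=(V+\theta+s)v,\qquad v(0)=1,\qquad v'(0)=\beta_0.$$
Conditions D1 and D2 are standard properties of Sturm–Liouville characteristic functions [8, Section 1.1]. Since $\Delta$ depends only on $s+\theta$, D3 holds with $a=b=0$.

Take $J=1$, so that E1 holds. Here $\partial_\theta H(z,\theta)=-H(z+1,\theta)$. If $H(z,\cdot)$ were constant on an interval, then $H(z+k,\cdot)$ would vanish there for every $k\ge1$. This contradicts $\lambda_0^{z+k}Z(z+k,\theta)\to c_0\ne0$. Thus E3 holds, and the assertions follow from Corollary 1 and Theorem 2. ∎

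## 6 Discussion and Concluding Remarks

For the alcohol model with random diffusivity and evaporation, the identifiability assumption of the Prohorov metric framework holds at every discrete distribution and fails at every continuous density. Both classes are dense in $\mathcal P(Q)$. Where the assumption fails, two different populations generate aggregate data with the same law for every input and every sampling scheme. No estimator can be consistent at both. A regularization penalty may select one of them, but the data cannot confirm the selection. Allowing a random gain does not help, since an invisible density remains invisible when multiplied by a density in $q_2$.

Our results concern exact identifiability. We have no useful lower bound on the distance between two populations with the same mean output, and on a small rectangle this distance may be very small. We have also not treated singular continuous distributions, diffusivity ratios below nine in Example 2, or more than one space dimension.

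Error bands for reconstructed blood alcohol depend on the distribution of the skin parameters. Theorem 3 shows that, in this model, recovering a continuous distribution requires information beyond the mean output. That information could be a structural restriction on the distribution, or the individual records used in the mixed effects approach proposed in [1].
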